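# Sharp minimax and adaptive estimation of a lifetime distribution under mixed case interval censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** A lifetime on $[0,1]$ is observed only through its position among a random number of inspection times that are independent of it. We find the exact asymptotic minimax mean integrated squared error for its distribution function and its density over Sobolev classes of integer order $\alpha\ge2$. We attain it without knowing the class or the law of the inspections. That law need not be smooth: the inspections must cover $[0,1]$ with intensity bounded below, and the gaps between them must satisfy a negative moment condition of some order. The risk has a variational form, which we evaluate for two families of schemes. They include absolutely continuous separated case 2 censoring, and non-separated schemes for which the rate improves by a logarithmic or polynomial factor. For current status data, we remove the smoothness assumption on the monitoring density and lower the known global upper bound.

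**Keywords and phrases:** Adaptation, current status data, interval censoring, Pinsker constant, weighted least squares.

## 1. Introduction

Let $X\in[0,1]$ be a lifetime with cumulative distribution function (cdf) $F$ and density $f$. A subject is inspected at random times $T_1<\dots<T_K$, where $K$ may be random, and we learn only which of the resulting $K+1$ intervals contains $X$. This is mixed case interval censoring [23]. The case $K=1$ is current status censoring (CSC), and $K=2$ is called case 2. Our aim is to estimate $F$ and $f$ with the smallest possible mean integrated squared error (MISE), constant included.

For CSC, Efromovich [6] obtained sharp local lower bounds. In [7], the starting point of this paper, he matched them by a data-driven estimator, assuming that the monitoring density is bounded below and has a bounded derivative. Regression with a CSC response is treated in [8]. Section 7 of [7] poses the extension to case 2 and to general interval censoring as an open problem. We know of no earlier sharp MISE constant for these models.

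The literature on case 2 concerns mainly rates, pointwise limits and smooth functionals of the cdf. Geskus and Groeneboom [10] studied the information equations for smooth functionals. For inspections that can be arbitrarily close, Birgé [2] and Groeneboom and Ketelaars [16] studied the pointwise rate $(n\ln n)^{-1/3}$. For separated inspections with a smooth law, Groeneboom [13] proved pointwise asymptotic normality of a smoothed likelihood estimator. Least squares estimators appear in [3,4,14], and smooth density estimators for CSC in [15].

Under Assumption 1 below, and for integer $\alpha\ge2$, we prove the following.

1. The local and global minimax risks are asymptotically given by a variational formula, and data-driven estimators attain them (Theorems 2.1, 3.1 and 4.1).
2. For two families of schemes the formula has a closed form (Theorem 2.2). For example, two independent uniform inspections give the cdf rate $(n\ln n)^{-2\alpha/(2\alpha+1)}$ with an explicit constant.
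3. For CSC, the monitoring density need only be measurable and bounded below. On the class used in [7], the normalized cdf bound $1$ of Theorems 3.1 and 3.2 there is lowered to $(1-\pi^{2\alpha-2}/Q)^{1/(2\alpha+1)}$ (Corollary 5.1).

Several ideas are borrowed. Sharp constants go back to Pinsker [21], and local classes to Golubev [12]. The van Trees inequality was applied to ellipsoids in [1], and the heteroscedastic Pinsker constant is from [9]. The duality between linear minimax and Bayes rules is classical [20]. Pathak, Wainwright and Xiao [19] use a trace functional like ours to characterize regression risks up to a constant factor. Matrix concentration for least squares follows [5], adaptation by sample splitting follows [22], and selection by medians of pairwise comparisons follows [17,18].

Section 2 gives the assumptions, lower bounds and constants. Sections 3 and 4 treat the cdf and the density. Section 5 contains examples, Section 6 the proofs, and Section 7 open problems.

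We use the following notation. The norm and inner product of $L_2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\Pi_J$ is the orthogonal projection onto polynomials of degree at most $J$. The $L_2$-Sobolev space of order $\alpha$ is $W^\alpha$, and $\mathcal H:=\{h\in W^1:h(0)=h(1)=0\}$. Every cdf satisfies $F(0)=0$ and $F(1)=1$. The estimand is $F^{(\beta)}$ with $\beta\in\{0,1\}$, and
$$\mu:=\alpha-\beta,\qquad s:=3+\lceil\ln(n+3)\rceil .$$
A *weight* is a measurable function $p$ on $[0,1]$ bounded away from zero and infinity. For $U=(u,v]$, put $h[U]:=h(v)-h(u)$ and $p(U):=\int_Up$.

## 2. Lower Bound

The schedule is $T=(T_1,\dots,T_K)$, with $1\le K<\infty$ and $0=:T_0<T_1<\dots<T_K<T_{K+1}:=1$. Its cells are $U_k:=(T_{k-1},T_k]$. We observe $n$ independent copies of $T$ together with $\Delta_k:=\mathbf 1(X\in U_k)$, $k\le K+1$.

**Assumption 1.** *The lifetime and the schedule are independent, and the law of $T$ does not depend on $n$. For some $c_*>0$ and $\eta\in(0,1]$,*
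$$\mathbb E\Big\{K^{-1}\sum_{k=1}^K\mathbf 1(T_k\in E)\Big\}\ge c_*|E|\quad\text{for all Borel }E\subset(0,1),\tag{2.1}$$
$$\mathbb E\sum_{k=2}^K(T_k-T_{k-1})^{-\eta}<\infty.\tag{2.2}$$

For CSC, (2.2) is void and (2.1) is the lower bound on the monitoring density assumed in [7].

Throughout, $\alpha\ge2$ is an integer and $Q>0$. The global class, and the local class around a pivot cdf $F_0\in W^\alpha$ with density $f_0$, are
$$\mathcal F(\alpha,Q):=\{\text{cdfs }F\in W^\alpha:\ \|F^{(\alpha)}\|^2\le Q\},$$
$$\mathcal F(F_0,\alpha,Q,\rho):=\{\text{cdfs }F\in W^\alpha:\ \|(F-F_0)^{(\alpha)}\|^2\le Q,\ \|f-f_0\|_\infty\le\rho\}.$$
No boundary conditions are imposed on the derivatives.

For a weight $p$ and $h,g\in\mathcal H$, define
$$I_p(h,g):=\mathbb E\sum_{k=1}^{K+1}\frac{h[U_k]\,g[U_k]}{p(U_k)},\qquad I_p(h):=I_p(h,h).\tag{2.3}$$
For $p=f$ this is the Fisher information of one observation.

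A *system* is a finite list $\mathbf h=(h_i)$ in $\mathcal H\cap W^\alpha$. Its Gram matrices are
$$A:=(\langle h_i^{(\alpha)},h_j^{(\alpha)}\rangle),\qquad B:=(\langle h_i^{(\beta)},h_j^{(\beta)}\rangle),\qquad \Gamma:=(I_p(h_i,h_j)).$$
Suppressing $\alpha$ and $\beta$ in the notation, set
$$r(\mathbf h):=\operatorname{tr}\{B(\mathrm{Id}+n\Gamma)^{-1}\},\qquad R_n(p,Q):=\sup\{r(\mathbf h):\operatorname{tr}A\le Q\}.\tag{2.4}$$
Thus $r(\mathbf h)$ is the Bayes risk for independent standard normal coefficients in a Gaussian model with information $nI_p$.

Put $Q_F:=Q-\|F^{(\alpha)}\|^2$. Let $\mathcal F^+$ consist of the $F\in\mathcal F(\alpha,Q)$ with $Q_F>0$ and $\min f>0$, and define
$$R_n^*(Q):=\sup_{F\in\mathcal F^+}R_n(f,Q_F).$$

**Theorem 2.1 (Lower Bound).** *Let Assumption 1 hold, $\alpha\ge2$ and $\beta\in\{0,1\}$. The infima below are over estimators that may know the law of $T$ and the class.*

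*(a) If $F_0\in W^\alpha$ is a cdf with $\min f_0>0$, then*
$$\inf_{\tilde\Psi}\sup_{F\in\mathcal F(F_0,\alpha,Q,1/s)}\mathbb E_F\|\tilde\Psi-F^{(\beta)}\|^2\ge(1+o(1))R_n(f_0,Q).$$

*(b) For the global class,*
$$\inf_{\tilde\Psi}\sup_{F\in\mathcal F(\alpha,Q)}\mathbb E_F\|\tilde\Psi-F^{(\beta)}\|^2\ge(1+o(1))R_n^*(Q).$$

To evaluate the bounds, let $\Lambda(E):=\mathbb E\sum_{k=2}^K\mathbf 1((T_{k-1},T_k)\in E)$. We consider two types of schemes.

**Type A (close inspections are rare).** Condition (2.2) holds with $\eta=1$, the variables $T_1,T_K$ have densities $\lambda_-,\lambda_+$, and $\Lambda$ has a density $\lambda(u,v)$. Put $\gamma:=0$, $n_*:=n$ and
$$w(x):=\frac{\lambda_-(x)}{p((0,x])}+\frac{\lambda_+(x)}{p((x,1])}+\int_0^x\frac{\lambda(u,x)}{p((u,x])}du+\int_x^1\frac{\lambda(x,v)}{p((x,v])}dv.\tag{2.5}$$

**Type B (close inspections are frequent).** On some strip $\{0<v-u<t_0\}$, the measure $\Lambda$ has a density $\lambda$. For some $\gamma\in[0,1)$ and some weight $a$,
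$$\sup_{0<u<1-t}|t^\gamma\lambda(u,u+t)-a(u)|\to0\quad\text{as }t\downarrow0.$$
Put $w:=a/p$ and
$$n_*:=\frac{2n\ln n}{2\alpha+1}\ \text{ if }\gamma=0,\qquad n_*:=c_\gamma n\ \text{ if }\gamma>0,\qquad c_\gamma:=2\int_0^\infty\frac{1-\cos t}{t^{1+\gamma}}dt.$$

For both types, the coefficient of difficulty is $d(p):=\int_0^1dx/w(x)$. With $\kappa:=2\beta+1-\gamma$ and $\nu:=2\alpha+1-\gamma$, set
$$P(Q):=\kappa^{-1}(\nu Q)^{\kappa/\nu}\Big[\frac{\mu}{\pi(\kappa+\mu)}\Big]^{2\mu/\nu}.$$

**Theorem 2.2 (Sharp Constants).** *Let Assumption 1 hold, $\alpha\ge2$, and let the scheme be of type A or B. For every continuous weight $p$,*
$$R_n(p,Q)\sim P(Q)\Big[\frac{d(p)}{n_*}\Big]^{2\mu/\nu}.$$
*Moreover,*
$$R_n^*(Q)\sim\sup_{F\in\mathcal F^+}P(Q_F)\Big[\frac{d(f)}{n_*}\Big]^{2\mu/\nu}.$$

## 3. CDF Estimator

We describe the construction for both values of $\beta$. Set $N:=\lfloor n^{1/2}/s^4\rfloor$ and $m:=\lfloor n/s^3\rfloor$. Let $\mathcal V$ be the space of polynomials of degree at most $N$ that vanish at $0$ and $1$. For the finitely many $n$ with $N<s$, define the estimators arbitrarily.

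Given a subsample and a weight $p$, the *least squares fit* is the minimizer of
$$\sum_l\sum_k\frac{(\Delta_{lk}-H[U_{lk}])^2}{p(U_{lk})}\quad\text{over }H\in x+\mathcal V,\tag{3.1}$$
where $l$ runs over the subsample. Let $\hat I$ be (2.3) with the expectation replaced by the subsample average. If $\hat I$ is singular on $\mathcal V$, take the fit to be $x$.

Split the data into $s^2$ pilot blocks and $s^2$ selection blocks, each of size $m$, and a main subsample of size $n_1:=n-2s^2m$. Let $\bar F_b$ be the fit with $p\equiv1$ in block $b$.

**Step 1: weights.** Let $\check F$ be the pointwise median of the $\bar F_b$ over the pilot blocks. On $((j-1)/s,j/s]$, put
$$\hat p:=s^{-1/3}+\max\{0,\ s[\check F(j/s)-\check F((j-1)/s)]\}.$$
Compute the fit $\bar F$ and the form $\hat I$ from the main subsample with weight $\hat p$.

**Step 2: shrinkage.** Consider all triples consisting of an integer at least $2$, a positive rational, and a polynomial $G$ with rational coefficients, $G(0)=0$ and $G(1)=1$. List them as $(\alpha_i,q_i,G_i)$, with repetitions, so that $\deg G_i\le i$.

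Let $(e_j)$ be an $\hat I$-orthonormal basis of $\mathcal V$. For $i\le s$, let $S_i$ minimize
$$\Phi_i(S):=\sup_{g\in\mathcal V:\ \|g^{(\alpha_i)}\|^2\le q_i}\|(g-Sg)^{(\beta)}\|^2+n_1^{-1}\sum_j\|(Se_j)^{(\beta)}\|^2\tag{3.2}$$
over linear maps $S:\mathcal V\to\mathcal V$. The minimizer exists and is unique: the first term is convex, lower semicontinuous and zero at the identity, and the second is a positive definite quadratic form. If $\hat I$ is singular, take $S_i=0$. The candidates are
$$\Psi_i:=\Pi_{J_i}\big\{[G_i+S_i(\bar F-G_i)]^{(\beta)}\big\},\qquad J_i:=\lceil n^{1/(2\alpha_i)}\rceil .$$

**Step 3: selection.** Put $\mathrm{pen}_i:=s^{12}J_i^{2\beta}/n$ and
$$Y_{ik}:=\operatorname*{median}_b\big\{\|\Psi_i-\bar F_b^{(\beta)}\|^2-\|\Psi_k-\bar F_b^{(\beta)}\|^2\big\}+\mathrm{pen}_i-\mathrm{pen}_k,$$
where $b$ runs over the selection blocks. Let $\hat\imath$ be the smallest minimizer of $\max_{k\le s}Y_{ik}$ over $i\le s$.

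The cdf estimator $\hat F$ is $\Psi_{\hat\imath}$ for $\beta=0$, truncated to take values in $[0,1]$.

**Theorem 3.1 (Upper Bound for the MISE of $\hat F$).** *Let Assumption 1 hold, $\alpha\ge2$ and $\beta=0$. Let $F_0\in W^\alpha$ be a cdf.*

*(a) For every continuous weight $p$, uniformly over cdfs with $\|(F-F_0)^{(\alpha)}\|^2\le Q$ and $f\le p$,*
$$\mathbb E_F\|\hat F-F\|^2\le(1+o(1))R_n(p,Q).$$

*(b) If $\min f_0>0$ and $\rho_n\to0$, then*
$$\sup_{F\in\mathcal F(F_0,\alpha,Q,\rho_n)}\mathbb E_F\|\hat F-F\|^2\le(1+o(1))R_n(f_0,Q).$$

*(c) For the global class, in which densities may vanish,*
$$\sup_{F\in\mathcal F(\alpha,Q)}\mathbb E_F\|\hat F-F\|^2\le(1+o(1))R_n^*(Q).$$

Thus one estimator attains both bounds of Theorem 2.1, without knowing $\alpha$, $Q$, $F_0$ or the law of $T$. That law enters only through the empirical form $\hat I$, which is why it need not be smooth.

## 4. Density Estimation

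Run Steps 1–3 with $\beta=1$, and let $\hat f$ be $\Psi_{\hat\imath}$ truncated to take values in $[0,s]$. The factor $J_i^2$ in the penalty accounts for the noise added by differentiation.

**Theorem 4.1 (Upper Bound for the MISE of $\hat f$).** *Let Assumption 1 hold, $\alpha\ge2$ and $\beta=1$. Then statements (a)–(c) of Theorem 3.1 hold with $\|\hat f-f\|^2$ in place of $\|\hat F-F\|^2$.*

## 5. Examples

**Current status data.** Let $K=1$, and let the monitoring time have a measurable density $f^Z\ge c_*>0$. The scheme is of type A, and
$$d(f)=\int_0^1\frac{F(x)(1-F(x))}{f^Z(x)}dx.$$
This is the coefficient of [6,7], and we use the same formula when $f$ has zeros.

**Corollary 5.1 (Upper Bound for CSC).** *In this setting, let $\alpha\ge2$, and let $\mathcal F'\subset\mathcal F(\alpha,Q)$ be nonempty and closed under uniform convergence. Put $q_0:=\inf_{\mathcal F'}\|F^{(\alpha)}\|^2$. Write $\hat\Psi=\hat F$ if $\beta=0$ and $\hat\Psi=\hat f$ if $\beta=1$. Then*
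$$\limsup_{n\to\infty}\sup_{F\in\mathcal F'}\frac{\mathbb E_F\|\hat\Psi-F^{(\beta)}\|^2}{P(Q)[d(f)/n]^{2\mu/(2\alpha+1)}}\le\Big(1-\frac{q_0}Q\Big)^{(2\beta+1)/(2\alpha+1)}.$$

The class in [7] consists of the cdfs whose cosine coefficients satisfy $\sum_j(\pi j)^{2\alpha}\theta_j^2\le Q$. It is a closed subset of $\mathcal F(\alpha,Q)$. On it, $\|F^{(\alpha)}\|^2\ge\pi^{2\alpha-2}\|f\|^2\ge\pi^{2\alpha-2}$, so the bound is strictly below $1$. This is consistent with the local lower bound, in which all of $Q$ is available to the perturbation.

For $\beta=0$ our normalization is that of formula (2.5) in [7]. For $\beta=1$ it agrees after deleting the outer exponent $\alpha/(\alpha-\beta)$ there, which appears to be a misprint.

**Separated case 2.** Suppose that (2.1) holds, $(T_1,T_2)$ has a density, and $T_2-T_1$ is bounded away from zero. The scheme is of type A. For $p=f$, the function $1/w(x)$ is the variance factor in the pointwise limit theorem of [13], and its integral determines the sharp MISE constant.

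**Independent inspections.** Let $T$ be the order statistics of a fixed number $K\ge2$ of independent times with a continuous positive density $\zeta$ on $[0,1]$. Then
$$\lambda(u,v)=K(K-1)\zeta(u)\zeta(v)\Big(1-\int_u^v\zeta\Big)^{K-2}.$$
The scheme is of type B with $\gamma=0$, and the local minimax MISE is asymptotic to
$$P(Q)\Big[\frac{2\alpha+1}{2K(K-1)\,n\ln n}\int_0^1\frac{f_0}{\zeta^2}\Big]^{2\mu/(2\alpha+1)}.$$
For uniform $\zeta$ this does not depend on $F_0$, and it is also the global minimax risk. With $K=\alpha=2$, the risks for the cdf and the density are then asymptotic to
$$(5Q)^{1/5}\Big[\frac5{6\pi n\ln n}\Big]^{4/5}\qquad\text{and}\qquad\frac{(5Q)^{3/5}}3\Big[\frac5{16\pi n\ln n}\Big]^{2/5}.$$

**Quick repeat visits.** Let $(T_1,T_2)$ have density $(1-\gamma)(2-\gamma)(v-u)^{-\gamma}$ with $0<\gamma<1$. Then $d(f)=1/[(1-\gamma)(2-\gamma)]$ and the rate is $n^{-2\mu/(2\alpha+1-\gamma)}$. A second visit thus improves the exponent.

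**Regular visits.** Let $T_k=(V+k-1)/K$, with $K\ge2$ fixed and $V$ uniform on $(0,1)$. The measure $\Lambda$ is singular, so Theorem 2.2 does not apply. Assumption 1 holds, so $\hat F$ and $\hat f$ are still sharp minimax.

## 6. Proofs

Positive constants $c,C$ may depend on fixed quantities such as $\alpha,Q,F_0,p$ and the law of $T$, but not on $n$ or $F$. Inequalities are asserted for large $n$. Put $\delta_n:=n^{-\mu/\alpha}$ and $\psi_j(x):=\sqrt2\sin(\pi jx)$.

We use the standard interpolation inequality, valid on any fixed interval:
$$\|g^{(k)}\|\le C\big(\|g\|+\|g\|^{1-k/\alpha}\|g^{(\alpha)}\|^{k/\alpha}\big),\qquad0\le k\le\alpha.\tag{6.1}$$
It shows that our classes are bounded in $W^\alpha$. Their densities are therefore uniformly bounded and uniformly Hölder of order $1/2$. It also gives
$$n\|g\|^2+\|g^{(\alpha)}\|^2\le t\quad\Longrightarrow\quad\|g^{(\beta)}\|^2\le Ct\delta_n.\tag{6.2}$$

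For $h\in\mathcal H$, put $\|h\|_*^2:=\int_0^1h^2(x)[x(1-x)]^{-1}dx$.

**Lemma 6.1.** *(a) For $h\in\mathcal H$ and $J\ge1$,*
$$\|h\|\le\|h\|_*\le\|h'\|,\qquad\|\Pi_Jh^{(\beta)}\|\le(2J)^\beta\|h\|_*.$$
*For $h\in\mathcal V$, also $\|h'\|\le N\|h\|_*$ and $\|h\|_\infty^2\le2N\|h\|_*^2$.*

*(b) For $h\in\mathcal H$, every weight $p$ and every schedule,*
$$\sum_k\frac{h[U_k]^2}{p(U_k)}\le\frac{\|h'\|^2}{\inf p},\qquad I_p(h)\ge\frac{c_*\|h\|_*^2}{\sup p}.$$

*(c) For $F\in W^\alpha$ and $J\ge4\alpha$, there is a polynomial $F^{[J]}$ of degree at most $J$ such that $F-F^{[J]}\in\mathcal H$, $(F^{[J]})^{(\alpha)}=\Pi_{J-\alpha}F^{(\alpha)}$, and*
$$\|(F-F^{[J]})^{(k)}\|\le(2/J)^{\alpha-k}\|F^{(\alpha)}\|,\qquad0\le k\le\alpha.$$

**Proof of Lemma 6.1.** (a) The orthonormal Legendre polynomials $L_j$ on $[0,1]$ satisfy $(x(1-x)L_j')'=-j(j+1)L_j$. Hence the functions $x(1-x)L_j'/\sqrt{j(j+1)}$, $j\ge1$, form an orthonormal basis for $\|\cdot\|_*$. Parseval's identity and integration by parts give
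$$\|h\|_*^2=\sum_{j\ge1}\frac{\langle h',L_j\rangle^2}{j(j+1)}.\tag{6.3}$$
The claims follow from (6.3), $\int h'=0$ and $\|h\|_\infty^2\le2\|h\|\|h'\|$.

(b) The first inequality is Cauchy–Schwarz on each cell. Cauchy–Schwarz over the cells on either side of $T_j$ gives
$$\sum_k\frac{h[U_k]^2}{|U_k|}\ge\frac{h^2(T_j)}{T_j}+\frac{h^2(T_j)}{1-T_j}.$$
Average over $j\le K$ and use (2.1).

(c) Define $F^{[J]}$ by its stated $\alpha$th derivative and by matching the lower derivatives of $F$ at $0$. Put $e:=F-F^{[J]}$. We claim that $e^{(k)}$ is orthogonal to polynomials of degree at most $J-2\alpha+k$. This holds for $k=\alpha$. If it holds for $k+1$, then $e^{(k)}\in\mathcal H$, and integration by parts gives it for $k$. Moreover, (6.3) gives $\|e^{(k)}\|\le(2/J)\|e^{(k+1)}\|$. ∎

Matrix inversion reverses the order of positive definite matrices. So (2.4) gives, for $t\ge1$,
$$R_n(p,tQ)\le tR_n(p,Q),\qquad R_n(\tilde p,Q)\le tR_n(p,Q)\quad\text{if }\tilde p\le tp.\tag{6.4}$$

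For a system $\mathbf h$, write $g_v:=\sum_iv_ih_i$. Its *restriction* to a subspace $E$ of coefficient vectors is the list $\mathbf h^E$ of the $g_v$, with $v$ running over an orthonormal basis of $E$. Restriction does not increase $\operatorname{tr}A$. The next lemma shows that a few linear constraints cost little.

**Lemma 6.2.** *If $\operatorname{tr}A\le Q$ and $E$ has codimension at most $k$, then*
$$r(\mathbf h^E)\ge r(\mathbf h)-Ck\delta_n.$$
*This remains true if the $h_i\in\mathcal H$ belong to $W^\alpha$ only on each interval of a fixed finite partition, with $A$ computed piecewise.*

**Proof of Lemma 6.2.** We have $r(\mathbf h)=\sum_v\|g_v^{(\beta)}\|^2$, summed over any basis that is orthonormal for the form $|v|^2+nI_p(g_v)$. Choose one whose first vectors span $E$. They contribute $r(\mathbf h^E)$. Each remaining vector has $\|g_v^{(\alpha)}\|^2\le Q|v|^2\le Q$, and $n\|g_v\|^2\le C$ by Lemma 6.1(b). Apply (6.2), piece by piece if necessary. ∎

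A piecewise list becomes a system after a bounded number of constraints that match derivatives at the knots. Also, $[(\mathrm{Id}+n\Gamma)^{-1}]_{ii}\ge(1+n\Gamma_{ii})^{-1}$. Hence every piecewise list with diagonal $B$ and $\operatorname{tr}A\le Q$ satisfies
$$R_n(p,Q)\ge\sum_i\frac{B_{ii}}{1+n\Gamma_{ii}}-C\delta_n.\tag{6.5}$$

We apply this to local sines. For a closed interval $D\subset(0,1)$ with left endpoint $x_D$, and $\omega\in(\pi/|D|)\mathbb N$, put
$$\psi_{D,\omega}(x):=(2/|D|)^{1/2}\sin(\omega(x-x_D))\mathbf 1_D(x).$$
For fixed $D$, their $k$th piecewise derivatives are orthogonal, with squared norms $\omega^{2k}$.

**Lemma 6.3.** *For every weight $p$, we have $cn^{-2\mu/(2\alpha+\eta)}\le R_n(p,Q)\le C$. In particular, $s^k\delta_n=o(R_n(p,Q))$ for every fixed $k$.*

**Proof of Lemma 6.3.** Restrict a system so that all derivatives of order below $\alpha$ vanish at $0$. Then $r\le\operatorname{tr}B\le\operatorname{tr}A$, and Lemma 6.2 gives the upper bound.

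For the lower bound take $D=[1/3,2/3]$. The two end cells contribute at most $C$ to $I_p(\psi_{D,\omega})$. An inner cell of length $t$ contributes at most $C\min(t^{-1},\omega^2t)\le C\omega^{1-\eta}t^{-\eta}$. So $I_p(\psi_{D,\omega})\le C\omega^{1-\eta}$ by (2.2).

Apply (6.5) to $\sigma\psi_{D,3\pi j}$, $J\le j<2J$, where $J=\lceil n^{1/(2\alpha+\eta)}\rceil$ and $\sigma^2=Q(6\pi J)^{-2\alpha}/J$. The denominators are bounded, so $R_n\ge cJ^{-2\mu}-C\delta_n$. ∎

**Lemma 6.4.** *(a) Every sequence $F_n\in\mathcal F(\alpha,Q)$ has a subsequence along which $f_n\to f_0$ uniformly for some $F_0\in\mathcal F(\alpha,Q)$, with the following properties. For $\tau>0$, put*
$$H_\tau(x):=\frac{F_0(x)+\tau x}{1+\tau},\qquad q_\tau:=(1+\tau)^2Q-\|F_0^{(\alpha)}\|^2.$$
*Then $H_\tau\in\mathcal F^+$. Eventually $f_n\le f_0+\tau$, $Q_{F_n}\le q_\tau$ and $\|(F_n-F_0)^{(\alpha)}\|^2\le q_\tau$. Moreover,*
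$$R_n(f_0+\tau,q_\tau)\le(1+\tau)^3R_n(H_\tau',Q_{H_\tau}).\tag{6.6}$$

*(b) Given $\tau>0$ and a subsequence of sample sizes, there are a further subsequence and $H\in\mathcal F^+$ such that, along it, $R_n^*(Q)\le(1+\tau)^4R_n(H',Q_H)$.*

**Proof of Lemma 6.4.** (a) Take a subsequence that converges weakly in $W^\alpha$. It converges in $C^1[0,1]$ by compact embedding. Weak convergence shows that both $Q_{F_n}$ and $\|(F_n-F_0)^{(\alpha)}\|^2$ have upper limit at most $Q_{F_0}<q_\tau$. Since $q_\tau=(1+\tau)^2Q_{H_\tau}$, inequality (6.6) follows from (6.4).

(b) Densities in the class are uniformly bounded, so $R_n^*(Q)$ is finite by (6.4) and Lemma 6.3. Apply (a) to $F_n\in\mathcal F^+$ chosen with $R_n^*(Q)\le(1+\tau)R_n(f_n,Q_{F_n})$. ∎

**Proof of Theorem 2.1.** (a) Write $R_n:=R_n(f_0,Q)$, fix $\varepsilon\in(0,1/4)$, and put $k:=s^3$. By (6.4), there is a system with $\operatorname{tr}A\le(1-2\varepsilon)Q$ and $r\ge(1-3\varepsilon)R_n$. Restrict it to the vectors $v$ such that

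- $v$ is orthogonal to the eigenvectors of $A$ with eigenvalues above $Q/k$;
- $\langle g_v,\psi_j\rangle=0$ for $j\le k$;
- $\langle g_v^{(\alpha)},F_0^{(\alpha)}\rangle=0$.

These are at most $2k+1$ constraints. By Lemmas 6.2 and 6.3, the new system has $r\ge(1-4\varepsilon)R_n$. It also has $\|A\|_{\rm op}\le Q/k$. After rotating it and discarding zero functions, we may assume that it is linearly independent.

Let $g$ be in its span, with sine coefficients $\theta_j$. Since $g\in\mathcal H\cap W^2$, we have $\|g''\|^2=\sum_{j>k}(\pi j)^4\theta_j^2$. Hence
$$\|g\|\le(\pi k)^{-2}\|g''\|,\qquad\|g'\|_\infty\le Ck^{-1/2}\|g''\|.$$
The first inequality and (6.1) give $\|g''\|\le C\|g^{(\alpha)}\|$. Thus $A$ is positive definite, and
$$v^\top Av\le Q\quad\Longrightarrow\quad F_0+g_v\in\mathcal F(F_0,\alpha,Q,1/s).$$

Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $[0,1-\varepsilon]$ and $0$ on $[1,\infty)$. Put $\chi(v):=\chi_0(v^\top Av/Q)$. Give $v$ the prior density $\phi(v)\chi^2(v)/z$, where $\phi$ is the standard normal density and $z$ normalizes.

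Under $\phi$, the variable $v^\top Av$ has mean at most $(1-2\varepsilon)Q$ and variance $2\operatorname{tr}A^2\le2Q^2/k$. So $z\to1$ by Chebyshev's inequality. On the support of $\chi$ we have $|Av|^2\le Q^2/k$, so $|\nabla\chi|\le Ck^{-1/2}$. The prior's Fisher information in a unit direction $u$ is therefore at most
$$z^{-1}\int(2\partial_u\chi-u^\top v\,\chi)^2\phi\,dv\le z^{-1}(1+Ck^{-1/2})^2=1+o(1).$$
On the same support, the information matrix of one observation is $(I_{f_0+g_v'}(h_i,h_j))\preceq(1+o(1))\Gamma$.

The matrix van Trees inequality [11,26] bounds the Bayes error matrix below by the inverse of the sum of the prior information and the averaged sample information. It applies because the prior is smooth and compactly supported, and the cell probabilities are affine in $v$ and comparable to $f_0(U_k)$. Thus every estimator $\hat v$ satisfies
$$\mathbb E(\hat v-v)(\hat v-v)^\top\succeq(1-o(1))(\mathrm{Id}+n\Gamma)^{-1}.$$
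Projecting $\tilde\Psi-F_0^{(\beta)}$ onto the span of the $h_i^{(\beta)}$ bounds the loss below by $(\hat v-v)^\top B(\hat v-v)$ for some $\hat v$. The Bayes risk is therefore at least $(1-o(1))r$. Let $\varepsilon\downarrow0$.

(b) Use this construction with a pivot $H\in\mathcal F^+$ and with $Q_H$ in place of $Q$. By the third constraint, the prior is supported in $\mathcal F(\alpha,Q)$. So the global minimax risk is at least $(1-o(1))R_n(H',Q_H)$. Lemma 6.4(b) completes the proof. ∎

For Theorem 2.2, put $\ell(\omega):=1$ for type A. For type B, put $\ell(\omega):=2\ln\omega$ if $\gamma=0$, and $\ell(\omega):=c_\gamma\omega^\gamma$ otherwise. In both types $w$ is locally integrable on $(0,1)$ and bounded away from zero. For type A, the latter holds because $\lambda_-(x)+\int_0^x\lambda(u,x)du\ge c_*$ a.e. by (2.1). Hence $0<d(p)<\infty$. Define
$$w_D:=|D|^{-1}\int_Dw,\qquad V_j:=\sup_{0\ne h\in\mathcal H}\frac{\langle h,\psi_j\rangle^2}{I_p(h)}.$$
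Lemma 6.1(b) gives $V_j\le C$.

**Lemma 6.5.** *Under the assumptions of Theorem 2.2, for every closed interval $D\subset(0,1)$,*
$$\limsup_{\omega\to\infty}\frac{I_p(\psi_{D,\omega})}{\ell(\omega)}\le w_D,\qquad\limsup_{j\to\infty}\ell(\pi j)V_j\le d(p).$$

**Proof of Lemma 6.5.** *Type A.* Let $w_0$ be the sum of the first two terms of (2.5). Let $\mathcal K$ be the symmetric extension of $\lambda(u,v)/p((u,v])$ to the unit square. It is integrable because $\eta=1$, and
$$I_p(h)=\int h^2w_0+\frac12\iint(h(x)-h(y))^2\mathcal K(x,y)\,dx\,dy.\tag{6.7}$$
For $h=\psi_{D,\omega}$ this equals $\int h^2w-\iint h(x)h(y)\mathcal K$, which tends to $w_D$ by the Riemann–Lebesgue lemma.

For the second claim, truncate $w_0$ and $\mathcal K$ at a level $L$ in (6.7). This gives a smaller nonnegative form $\langle h,(w_L-\mathcal K_L)h\rangle$ on $L_2$. Here $\mathcal K_L$ is a compact integral operator, $w_L$ is bounded, and $w_L\uparrow w$ as $L\to\infty$.

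Since $I_p(h)\ge c\|h\|^2$, for $0<\varepsilon<1$ we have $I_p(h)\ge\langle h,\mathcal Mh\rangle$, where
$$\mathcal M:=W-(1-\varepsilon)\mathcal K_L\succeq\varepsilon c\,\mathrm{Id},\qquad W:=(1-\varepsilon)w_L+\varepsilon c.$$
The operator $\mathcal M^{-1}-W^{-1}=(1-\varepsilon)\mathcal M^{-1}\mathcal K_LW^{-1}$ is compact, and $\psi_j\to0$ weakly. Therefore
$$V_j\le\langle\psi_j,\mathcal M^{-1}\psi_j\rangle\to\int_0^1W^{-1}.$$
Let $L\to\infty$ and then $\varepsilon\downarrow0$.

*Type B.* Given $\varepsilon\in(0,1)$, choose $t_1<\min(t_0,1/2)$ so that $\lambda(u,u+t)/p((u,u+t])$ lies between $(1\pm\varepsilon)w(u)t^{-1-\gamma}$ for $t<t_1$. Then
$$\ell_1(\omega):=\int_0^{t_1}2(1-\cos\omega t)t^{-1-\gamma}dt\sim\ell(\omega)\to\infty.$$
Write $\nabla_th(u):=h(u+t)-h(u)$. For $\varphi(u)=\sqrt2\sin(\omega(u-x_0))$ on $\mathbb R$,
$$(\nabla_t\varphi(u))^2=2(1-\cos\omega t)[1+\cos(2\omega(u-x_0)+\omega t)].$$
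So for any fixed integrable $y$, as $\omega\to\infty$ and uniformly in $t$,
$$\int y\,(\nabla_t\varphi)^2du=2(1-\cos\omega t)\Big[\int y+o(1)\Big].\tag{6.8}$$

The end cells and the cells of length at least $t_1$ contribute $O(1)$ to $I_p(\psi_{D,\omega})$. With $x_0=x_D$, we have $(\nabla_t\psi_{D,\omega})^2\le|D|^{-1}(\nabla_t\varphi)^2\mathbf 1_D$ outside a set of measure at most $2t$. On that set the left side is bounded. Since $\gamma<1$, (6.8) gives
$$I_p(\psi_{D,\omega})\le(1+\varepsilon)(w_D+o(1))\ell_1(\omega)+O(1).$$

For the second claim, take $\omega=\pi j$ and $x_0=0$, and extend $h\in\mathcal H$ by zero. Then
$$2(1-\cos\omega t)\langle h,\psi_j\rangle=\int_{\mathbb R}\nabla_th\,\nabla_t\varphi\,du.$$
The range $u\notin(0,1-t)$ contributes in absolute value at most $C(\int_0^t|h|+\int_{1-t}^1|h|)\le Ct\|h\|_*$. Integrate against $t^{-1-\gamma}dt$ over $(0,t_1)$. On the remaining range use Cauchy–Schwarz with weight $w$, and (6.8) with $y=\mathbf 1_{(0,1)}/w$. This yields
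$$\ell_1(\omega)|\langle h,\psi_j\rangle|\le\Big[\frac{I_p(h)}{1-\varepsilon}\Big]^{1/2}\big[(d(p)+o(1))\ell_1(\omega)\big]^{1/2}+CI_p(h)^{1/2}.$$
Both claims follow on letting $\omega\to\infty$ and then $\varepsilon\downarrow0$. ∎

**Proof of Theorem 2.2.** Write $d:=d(p)$, and note that $\nu=\kappa+2\mu$. Define $\Omega$ by $\Omega^\nu=\pi\nu Q(\kappa+\mu)n_*/(\mu d)$. In all cases $n\ell(\Omega)\sim n_*\Omega^\gamma$, so
$$\frac{d\,\Omega^{2\alpha+1}}{\pi n\ell(\Omega)}\to\frac{Q\nu(\kappa+\mu)}\mu.\tag{6.9}$$
The first assertion is equivalent to $R_n(p,Q)\sim(\nu/\kappa)Q\Omega^{-2\mu}$.

*Upper bound.* By Lemma 6.2, at a cost of $C\delta_n$ we may restrict to systems whose derivatives of order below $\alpha$ vanish at both endpoints. Put $\theta_j:=(\langle h_i,\psi_j\rangle)_i$. Integration by parts gives
$$B=\sum_j(\pi j)^{2\beta}\theta_j\theta_j^\top,\qquad\sum_j(\pi j)^{2\alpha}|\theta_j|^2=\operatorname{tr}A\le Q.$$
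Since $\theta_j^\top v=\langle g_v,\psi_j\rangle$, for every real $y$ we have
$$\theta_j^\top(\mathrm{Id}+n\Gamma)^{-1}\theta_j=\sup_v\{2\theta_j^\top v-|v|^2-nI_p(g_v)\}\le(1-y)^2|\theta_j|^2+y^2V_j/n.$$
Pinsker's weights $y=(1-(\pi j/\Omega)^\mu)_+$ give
$$r\le Q\Omega^{-2\mu}+n^{-1}\sum_{\pi j\le\Omega}(\pi j)^{2\beta}(1-(\pi j/\Omega)^\mu)^2V_j.$$
The function $\omega^{2\beta}/\ell(\omega)$ is regularly varying with index $\kappa-1>-1$. By Lemma 6.5 and (6.9), the last term is at most
$$(1+o(1))\frac{d\,\Omega^{2\beta+1}}{\pi n\ell(\Omega)}\int_0^1x^{\kappa-1}(1-x^\mu)^2dx\sim\frac{2\mu}\kappa Q\Omega^{-2\mu}.$$
Since $1+2\mu/\kappa=\nu/\kappa$ and $\delta_n=o(\Omega^{-2\mu})$, the upper bound follows.

*Lower bound.* Divide $[0,1]$ into $M$ equal intervals, and let $D$ run over all but the first and the last. Put $d_M:=\sum_D|D|/w_D$. Jensen's inequality gives $d_M\le d$. Lebesgue's differentiation theorem and Fatou's lemma then give $d_M\to d$.

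Fix $M$ and $\varepsilon\in(0,1)$. Consider the functions $\sigma_{D,\omega}\psi_{D,\omega}$ with $\varepsilon\Omega\le\omega\le\Omega$ and
$$\sigma_{D,\omega}^2:=\frac{(\Omega/\omega)^\mu-1}{nw_D\ell(\omega)}.$$
The frequencies have spacing $\pi/|D|$. Riemann sums and (6.9) give
$$\operatorname{tr}A\to Q\,\frac{d_M}d\,\frac{\nu(\kappa+\mu)}\mu\int_\varepsilon^1x^{\nu-1}(x^{-\mu}-1)dx<Q.$$
So (6.5) applies. With Lemma 6.5 it gives
$$R_n(p,Q)+C\delta_n\ge(1-o(1))\sum_{D,\omega}\frac{\omega^{2\beta}(1-(\omega/\Omega)^\mu)}{nw_D\ell(\omega)}.$$
The sum is asymptotic to
$$Q\Omega^{-2\mu}\,\frac{d_M}d\,\frac{\nu(\kappa+\mu)}\mu\int_\varepsilon^1x^{\kappa-1}(1-x^\mu)dx.$$
Let $\varepsilon\downarrow0$ and $M\to\infty$ to obtain the first assertion. The second follows from the first, the definition of $R_n^*$, and Lemma 6.4(b). ∎

We now turn to the estimators.

**Lemma 6.6.** *Let the cdf $F$ range over a bounded subset of $W^\alpha$. Let $\bar F$ be the fit (3.1) from $n'\ge m$ observations, with a nonrandom weight satisfying $1/s\le p\le C_0$. The constants below depend on $p$ only through $C_0$.*

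*There is an event $\mathcal G$, determined by the schedules, with $\mathbb P(\mathcal G^c)\le Ne^{-cs^2}$. On $\mathcal G$,*
$$\hat I(g)\ge(1-1/s)I_p(g)\ge c\|g\|_*^2,\qquad g\in\mathcal V,\tag{6.10}$$
*and $\bar F=F^{[N]}+b+\xi$ with $b,\xi\in\mathcal V$. Given the schedules, $b$ is nonrandom, $\xi$ is centered, and*
$$\hat I(b)\le\frac{Cs^9}n,\qquad\mathbb E\{\hat I(\xi,g)^2\mid\text{schedules}\}\le\frac{\sup(f/p)}{n'}\hat I(g),\quad g\in\mathcal V.\tag{6.11}$$
*If $p\equiv1$, then*
$$\mathbb E\{\|\bar F-F\|_\infty^2\mathbf 1_{\mathcal G}\}\le Cs^{-5},\tag{6.12}$$
*and, for every $J\ge1$ and every polynomial $u$ of degree at most $J$,*
$$\mathbb E\{\langle u,(\bar F-F)^{(\beta)}\rangle^2\mathbf 1_{\mathcal G}\}\le Cs^9J^{2\beta}\|u\|^2/n.\tag{6.13}$$

**Proof of Lemma 6.6.** In an $I_p$-orthonormal basis of $\mathcal V$, the form $\hat I$ is an average of $n'$ independent positive semidefinite matrices with mean $\mathrm{Id}$. By Lemma 6.1(a,b), their norms are at most $L:=CsN^2$. The matrix Chernoff inequality [25] states that the smallest eigenvalue of such an average is below $1-t$ with probability at most $N\exp(-t^2n'/(2L))$. Take $t=1/s$. Since $n'/L\ge cs^4$, this gives (6.10) and the bound on $\mathbb P(\mathcal G^c)$.

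The normal equations are
$$\hat I(\bar F-F,g)=\frac1{n'}\sum_l\sum_k(\Delta_{lk}-F[U_{lk}])\frac{g[U_{lk}]}{p(U_{lk})},\qquad g\in\mathcal V.$$
Define $\xi\in\mathcal V$ by equating $\hat I(\xi,g)$ to the right side. Let $b$ be the $\hat I$-projection of $F-F^{[N]}$ onto $\mathcal V$. Then $\bar F=F^{[N]}+b+\xi$, and Lemma 6.1(b,c) gives
$$\hat I(b)\le s\|(F-F^{[N]})'\|^2\le CsN^{-2}\le Cs^9/n.$$
Given the schedules, the summands indexed by $l$ are independent and centered. Exactly one $\Delta_{lk}$ equals $1$ for each $l$, so the $l$th variance is at most $\sum_kF[U_{lk}]g[U_{lk}]^2/p(U_{lk})^2$. This proves (6.11).

Now let $p\equiv1$. By (6.10) and (6.11), $\|b\|_*^2\le CsN^{-2}$ and $\mathbb E\{\|\xi\|_*^2\mathbf 1_{\mathcal G}\}\le CN/m$. Lemma 6.1 bounds the left side of (6.12) by $C(N^{-2}+s/N+N^2/m)\le Cs^{-5}$.

Finally, $|\langle u,h^{(\beta)}\rangle|\le(2J)^\beta\|u\|\|h\|_*$ for $h\in\mathcal H$. This handles the terms $F^{[N]}-F$ and $b$ in (6.13). By (6.10), the same functional on $\mathcal V$ equals $\hat I(\cdot,g)$ for some $g$ with $\hat I(g)\le CJ^{2\beta}\|u\|^2$. So (6.11) handles $\xi$. ∎

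**Lemma 6.7.** *Suppose that $\hat I$ is positive definite on $\mathcal V$ and $(\alpha_i,q_i)=(\alpha,q)$. Let $\hat r$ be $r$ with $nI_p$ replaced by $n_1\hat I$. Then $\Phi_i(S_i)$ is the supremum of $\hat r$ over systems in $\mathcal V$ with $\operatorname{tr}A\le q$. Moreover,*
$$q^{-1}\|(S_ig)^{(\alpha)}\|^2+n_1\hat I(S_ig)\le n_1\hat I(g),\qquad g\in\mathcal V.\tag{6.14}$$

**Proof of Lemma 6.7.** Use coordinates on $\mathcal V$ in which $n_1\hat I(g)=|g|^2$. Let $\mathsf A$ and $\mathsf B$ be the matrices of $\|g^{(\alpha)}\|^2$ and $\|g^{(\beta)}\|^2$. For $\Sigma\succeq0$ with $\operatorname{tr}(\mathsf A\Sigma)\le q$, put
$$\Phi(S,\Sigma):=\operatorname{tr}\{\mathsf B[(\mathrm{Id}-S)\Sigma(\mathrm{Id}-S)^\top+SS^\top]\}.$$
Decomposing $\Sigma$ into rank-one matrices and using homogeneity gives $\Phi_i(S)=\sup_\Sigma\Phi(S,\Sigma)$.

For fixed $\Sigma=HH^\top$, the minimum over $S$ is attained at $S_\Sigma:=\Sigma(\mathrm{Id}+\Sigma)^{-1}$. Its value is $\operatorname{tr}\{\mathsf BH(\mathrm{Id}+H^\top H)^{-1}H^\top\}$, which is $\hat r$ for the system of columns of $H$.

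Since $\Sigma\mathsf A\Sigma\preceq q\Sigma$, each $S_\Sigma$ belongs to the compact convex set
$$\mathcal S:=\{S:\ q^{-1}S^\top\mathsf AS+S^\top S\preceq\mathrm{Id}\}.$$
Sion's theorem [24] allows the minimum and supremum of a continuous convex-concave function to be exchanged when both domains are convex and one is compact. Hence
$$\min_{\mathcal S}\Phi_i=\sup_\Sigma\min_{S\in\mathcal S}\Phi(S,\Sigma)=\sup_\Sigma\min_S\Phi(S,\Sigma)\le\min_S\Phi_i(S).$$
The unique minimizer $S_i$ therefore has the stated value and lies in $\mathcal S$. The latter is (6.14). ∎

**Proof of Theorems 3.1 and 4.1.** We prove (a) for both values of $\beta$. We use twice the following consequence of Hoeffding's inequality. If each of $s^2$ independent blocks fails with probability at most $1/4$, then more than half succeed, except with probability at most $e^{-s^2/8}$.

*The weight.* By (6.12) and Markov's inequality, a pilot block satisfies $\|\bar F_b-F\|_\infty\le s^{-2}$ with probability at least $3/4$. So $\|\check F-F\|_\infty\le s^{-2}$, except with probability at most $e^{-s^2/8}$. On this event the difference quotients in Step 1 are within $2/s+Cs^{-1/2}$ of $f$. Hence
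$$\max(f,1/s)\le\hat p\le f+2s^{-1/3}\le(1+o(1))p.\tag{6.15}$$
Condition on such pilot data and apply Lemma 6.6 to the main subsample. Let $\mathcal E$ be the event that both (6.15) and the corresponding $\mathcal G$ hold. On $\mathcal E$ we have $n_1\hat I\ge(1-o(1))nI_p$ on $\mathcal V$.

*A good candidate.* Fix a rational $q>Q$. Choose a polynomial $G$ with rational coefficients, $G(0)=0$, $G(1)=1$ and $\|(F_0-G)^{(\alpha)}\|\le\sqrt q-\sqrt Q$. This is possible because adding a linear function adjusts the endpoint values without changing the $\alpha$th derivative. The triple $(\alpha,q,G)$ has a fixed index $i$, and eventually $i\le s$. On $\mathcal E$, Lemma 6.7 gives
$$\Phi_i(S_i)\le(1+o(1))R_n(p,q).$$

Put $g:=F^{[N]}-G\in\mathcal V$. Lemma 6.1(c) gives $\|g^{(\alpha)}\|^2\le q$. We have
$$G+S_i(\bar F-G)-F=[S_ig-g+S_i\xi]+[S_ib+F^{[N]}-F].$$
By (6.11) and (6.15), the conditional covariance of $\xi$ is at most $\mathrm{Id}$ in the coordinates of Lemma 6.7. So the $\beta$th derivative of the first bracket has conditional mean squared norm at most $\Phi_i(S_i)$.

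By (6.10), (6.11) and (6.14), $n\|S_ib\|^2+\|(S_ib)^{(\alpha)}\|^2\le Cs^9$. By (6.2) and Lemma 6.1(c), the $\beta$th derivative of the second bracket has squared norm at most $Cs^9\delta_n$.

The projection $\Pi_{J_i}$ adds at most $\|F^{(\beta)}-\Pi_{J_i}F^{(\beta)}\|^2\le CJ_i^{-2\mu}\le C\delta_n$ to the loss. Also, $\mathrm{pen}_i\le Cs^{12}\delta_n$. Put $\mathcal D_k:=\|\Psi_k-F^{(\beta)}\|^2+\mathrm{pen}_k$. Minkowski's inequality and Lemma 6.3 yield
$$\mathbb E\{\mathcal D_i\mathbf 1_{\mathcal E}\}\le(1+o(1))R_n(p,q).\tag{6.16}$$

*Selection.* Condition on all data outside the selection blocks, so that the candidates are fixed. In block $b$, the penalized difference defining $Y_{jk}$ equals
$$\mathcal D_j-\mathcal D_k-2\langle\Psi_j-\Psi_k,(\bar F_b-F)^{(\beta)}\rangle.$$
By (6.13) and Markov's inequality, with probability at least $3/4$ the squared inner product is at most
$$s^{10}n^{-1}\max(J_j,J_k)^{2\beta}\|\Psi_j-\Psi_k\|^2\le2s^{-2}(\mathcal D_j+\mathcal D_k)^2.$$
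Put $t:=3/s$. Except with probability at most $s^2e^{-s^2/8}$,
$$|Y_{jk}-(\mathcal D_j-\mathcal D_k)|\le t(\mathcal D_j+\mathcal D_k)\quad\text{for all }j,k\le s.$$
Let $j$ minimize $\mathcal D_j$. Then $\max_kY_{jk}\le2t\mathcal D_j$, and the definition of $\hat\imath$ gives
$$(1-t)\mathcal D_{\hat\imath}-(1+t)\mathcal D_j\le Y_{\hat\imath j}\le2t\mathcal D_j.$$
Thus $\mathcal D_{\hat\imath}\le(1+3t)(1-t)^{-1}\mathcal D_i$.

The final truncation does not increase the loss, and bounds it by $s^2$. The exceptional events have total probability at most $Cne^{-cs^2}$, so they contribute $o(1/n)$ to the risk. By (6.16) and (6.4), the risk is at most $(1+o(1))(q/Q)R_n(p,Q)$. Letting $q\downarrow Q$ proves (a).

For (b), apply (a) with $p=(1+\varepsilon)f_0$, use (6.4), and let $\varepsilon\downarrow0$.

For (c), take any sequence $F_n\in\mathcal F(\alpha,Q)$ and any subsequence, and pass to a further subsequence as in Lemma 6.4(a). Apply (a) with pivot $F_0$, weight $f_0+\tau$, and $q_\tau$ in place of $Q$. By (6.6), the risk at $F_n$ is at most $(1+o(1))(1+\tau)^3R_n^*(Q)$. Since $\tau$ is arbitrary, (c) follows. ∎

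**Proof of Corollary 5.1.** Take any $F_n\in\mathcal F'$ and pass to subsequences as above. The limit $F_0$ lies in $\mathcal F'$. By part (a) of Theorems 3.1 and 4.1, and by Theorem 2.2, the risk at $F_n$ is at most
$$(1+o(1))P(q_\tau)[d(f_0+\tau)/n]^{2\mu/(2\alpha+1)}.$$
For CSC,
$$d(p)=\int_0^1\frac{p((0,x])\,p((x,1])}{p((0,1])\,f^Z(x)}dx.$$
Hence $d(f_n)\to d(f_0)>0$. As $\tau\downarrow0$, we have $d(f_0+\tau)\to d(f_0)$ and $q_\tau\to Q_{F_0}\le Q-q_0$. Since $P(Q)$ is proportional to $Q^{(2\beta+1)/(2\alpha+1)}$, the claim follows. ∎

## 7. Conclusion and further research

Under Assumption 1 and for integer $\alpha\ge2$, the results solve the problem posed in [7] of sharp minimax estimation under general interval censoring. The information form (2.3) determines both the rate and the constant. Ignorance of the smoothness and of the inspection law costs nothing asymptotically.

Several questions remain.

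1. The results are asymptotic. The tuning sequences were chosen to simplify the proofs, and a version for realistic sample sizes needs separate work.
2. The order $\alpha=1$ and non-integer orders are not covered.
3. Unbounded lifetimes and vanishing inspection intensities are excluded by our assumptions.
4. Closed forms of (2.4) for singular schemes, such as regular visits, would help in comparing study designs.
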